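# On Separating from the Master Equality Polyhedron with a Large Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Master Equality Polyhedron $K(n,r)$ is the integer hull of one equation in nonnegative variables, with coefficients $\pm1,\dots,\pm n$ and right-hand side $r$. For $0<r\le n$, Dash, Fukasawa and Günlük separate from it with a linear program that has $O(n^2)$ constraints and whose only variables are the cut coefficients. We ask how large such a program must be when $r>n$.

For fixed $c>2$ and $r=\lfloor cn\rfloor$, the minimum size is $\Theta(n^{\lceil 2c\rceil-2})$, and we determine it up to a factor $1+O(1/n)$. The size is superpolynomial whenever $r/n\to\infty$ and $r/n^2\to0$. For fixed $\varepsilon>0$, it is $n^{\Theta(\log n)}$ when $n\log n\le r\le n^{2-\varepsilon}$.

For larger right-hand sides the size drops again: we give an explicit program with $O(n^2)$ constraints for every $r>n^2$. The lower bounds concern programs without auxiliary variables. With such variables, $O(n^2\log n)$ constraints suffice for all $r>0$.

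## 1 Introduction

Let $n\ge2$ and $r>0$ be integers, and let $I=\{-n,\dots,n\}\setminus\{0\}$. The subject of this paper is the Master Equality Polyhedron (MEP)

$$K(n,r)=\operatorname{conv}\Big\{x\in\mathbb Z_+^I:\ \sum_{i\in I}ix_i=r\Big\}.\tag{1}$$

When $r<n$, its faces include the Master Cyclic Group Polyhedron of Gomory [8] and the Master Knapsack Polyhedron of Aráoz [1].

For $r\le n$, Dash, Fukasawa and Günlük [4, Theorem 2.6] identify the nontrivial facets of MEP with the vertices of a polyhedron defined by $O(n^3)$ constraints. They also show that $O(n^2)$ constraints on the cut coefficients are enough for separation [4, Theorem 6.1]. For $r>n$ they give no description in the space of cut coefficients. Instead they embed $K(n,r)$ in $K(r,r)$, which takes $O(r)$ variables and $O(r^2)$ constraints.

We study how far the assumption $r\le n$ can be relaxed. Following [5], we call a polyhedron in the space of cut coefficients a *polaroid* if all its points give valid inequalities and it contains every nontrivial facet. Both systems of [4] define polaroids.

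The size of a smallest polaroid first grows with $r$ and then falls. It is $O(n^2)$ for $r\le2n$, but $\Theta(n^4)$ for $r=3n$ and $\Theta(n^{18})$ for $r=10n$. It is superpolynomial when $r/n\to\infty$ and $r/n^2\to0$, so neither system of [4] has a polynomial-size analogue in that range. For $r>n^2$ it is $O(n^2)$ again.

The closest earlier work is [5], which treats MEP with several rows. It gives compact polaroids for two and three rows, and shows that subadditivity conditions need exponentially many terms as the number of rows grows. Our lower bounds hold for a single row and for arbitrary linear constraints. Wang [10] studies two-slope facets of MEP and the separation of inequalities with restricted coefficients. The dependence of integer hulls on the right-hand side is the subject of Gomory's asymptotic theorem [7] and, more recently, of [6].

Bounds on the number of vertices of knapsack hulls can be found in [3, 11]. A large number of vertices does not by itself force a large polaroid, because a polaroid may cut off valid inequalities that are not facets. We instead count the integer points that are determined by the nontrivial facets through them, without help from the nonnegativity constraints. Each such point forces its own constraint in every polaroid. We find these points by comparing cyclic group inequalities of different orders.

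Section 2 states the main theorem and reduces its lower bounds to this counting problem. Section 3 gives a sufficient condition for a point to be so determined, and Section 4 counts the points that meet it. Section 5 treats $r>n^2$, and Section 6 discusses auxiliary variables. Section 7 lists what remains open.

## 2 Polaroids of $K(n,r)$

Let $N=\{1,\dots,n\}$ and $\tau=r/n$. Logarithms have base 2, and $e_i$ denotes a unit vector. Let $X$ be the set of integer points of $K(n,r)$. We regard $x\in X$ as a multiset of *parts*, in which $i$ occurs $x_i$ times. Put

$$D=\Big\{d\in\mathbb R^I:\sum_i id_i=0\Big\},\qquad V=\{\pi\in\mathbb R^I:\pi_{-n}=0\}.$$

The usual inner product identifies $V$ with the dual of $D$. The recession cone of $K(n,r)$ is $D\cap\mathbb R^I_+$, and it spans $D$.

A facet is *nontrivial* if it is not defined by a nonnegativity constraint. A valid inequality $\pi x\ge\beta$ is *minimal* if, for each $i\in I$, it is tight at some $x\in X$ with $x_i>0$. We always set $\pi_0=0$.

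**Lemma 2.1** *An inequality $\pi x\ge\beta$ that defines a nontrivial facet is minimal and satisfies*

$$\pi_a+\pi_b\ge\pi_{a+b}\qquad\forall a\in N,\ b\in I,\ a+b\le n.\tag{SA}$$

*The facet has a unique representation with $\pi\in V$ and $\beta=1$.*

**Proof.** The facet lies in no hyperplane $x_i=0$, which gives minimality. If $a+b\ne0$, then (SA) follows by replacing a part $a+b$ of a tight point with the parts $a$ and $b$. If $a+b=0$, it holds because $e_a+e_b$ is a recession direction.

By adding a multiple of the equation in (1), we may assume $\pi_{-n}=0$. Take a strictly positive point $\bar x$ of the facet. Then $w=\bar x+\tau e_{-n}$ lies in the relative interior of the recession cone, and $\pi w=\beta$. Hence $\beta\ge0$. If $\beta=0$, then $\pi$ vanishes on $D$ and cannot define a facet. So we can scale to $\beta=1$. ∎

We identify each nontrivial facet with this vector $\pi\in V$.

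**Lemma 2.2** *Let $x^*\in X$, and let $d\in D$ be orthogonal to every nontrivial facet that is tight at $x^*$. Then $\pi d=0$ for every minimal valid inequality $\pi x\ge\beta$ that is tight at $x^*$.*

**Proof.** Write $\pi x-\beta$ as a positive combination of facet slacks, plus a multiple of $\sum_i ix_i-r$, plus a nonnegative constant. Each facet used is tight at every point of $X$ with $\pi x=\beta$. These facets are therefore tight at $x^*$, and by minimality they are nontrivial. ∎

**Definition 2.3** *A polaroid of $K(n,r)$ is a polyhedron $T\subseteq V$ that contains all nontrivial facets and is such that $\pi x\ge1$ is valid for every $\pi\in T$. We denote by $\sigma(n,r)$ the least number of inequalities in a linear description of a polaroid, using no variables other than $\pi$.*

A point $x$ of the linear relaxation lies outside $K(n,r)$ exactly when $\pi x<1$ for some $\pi\in T$. In [4], the constraint $x_{-n}\ge0$ is also counted as nontrivial. This convention does not affect our bounds, since the polaroids we construct contain its normalized form.

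### 2.1 The size of a smallest polaroid

Call $x\in X$ *reduced* if its parts are positive and any two of them, counted with multiplicity, sum to more than $n$. Let $R(n,r)$ be the number of reduced points. Our main result is the following.

**Theorem 2.4**

*(i) If $r\le2n$ or $r>n^2$, then $\sigma(n,r)=O(n^2)$. For every $r>0$, $\sigma(n,r)\le n^{O(\log n)}$.*

*(ii) Fix $c>2$ and let $r=\lfloor cn\rfloor$. As $n\to\infty$, with constants depending on $c$,*

$$\sigma(n,r)=(1+O(1/n))\,R(n,r)=\Theta\big(n^{\lceil2c\rceil-2}\big).$$

*(iii) If $r/n\to\infty$ and $r/n\le(\log n)/30$, then $\sigma(n,r)=n^{(2+o(1))r/n}$.*

*(iv) There is an absolute constant $\gamma>0$ such that*

$$\sigma(n,r)\ge n^{\gamma\kappa}\qquad\text{whenever}\qquad\kappa:=\min\{r/n,\ \log(n^2/r)\}\ge1/\gamma.$$

The proof occupies the rest of this section and Sections 3–5.

### 2.2 Reduced points and pinned points

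The next lemma uses the merging argument of [4, Lemma 2.13].

**Lemma 2.5** *The conditions* (SA), *together with $\pi x\ge1$ for every reduced vertex $x$ of $K(n,r)$, define a polaroid.*

**Proof.** Nontrivial facets satisfy these conditions. Conversely, let $\pi$ satisfy them. Suppose $x\in X$ has a positive part $a$ and another part $b$ with $a+b\le n$. Replace the two parts by $a+b$, or delete them if $a+b=0$. This lowers the number of parts and does not increase $\pi x$. As $r>0$, repeating this step ends at a reduced point.

There are finitely many reduced points, so $\pi$ attains its minimum over $K(n,r)$. On the optimal face, the number of parts $\sum_ix_i$ is minimized at a vertex. This vertex must be reduced, so the minimum of $\pi$ is at least 1. ∎

A reduced point with $k\ge2$ parts has $r>kn/2$, and at most $n^{k-1}$ reduced points have $k$ parts. Consequently $\sigma(n,r)=O(n^2)$ for $r\le2n$, and

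$$\sigma(n,r)\le R(n,r)+O(n^2)=O\big(n^{\lceil2\tau\rceil-2}\big)\qquad\text{for }r>2n.\tag{2}$$

We also use Gomory's irreducibility argument [8]. Distinct submultisets $z,z'$ of a vertex $x$ have distinct sums, since otherwise $x$ is the midpoint of the points $x\pm(z-z')$. A reduced vertex therefore has at most $\log(r+1)$ distinct parts, and there are at most $(nr+1)^{\log(r+1)}$ reduced vertices. This proves Theorem 2.4(i) for $r\le n^2$.

**Definition 2.6** *A point $x\in X$ is pinned if the nontrivial facets that are tight at $x$ span $V$. Equivalently, no nonzero $d\in D$ is orthogonal to all of them.*

**Lemma 2.7** *If there are $p\ge2$ pinned points, then $\sigma(n,r)\ge p$.*

**Proof.** Let $T$ be a polaroid and let $x$ be pinned. Every $\pi\in T$ satisfies $\pi x\ge1$. The nontrivial facets tight at $x$ belong to $T$ and affinely span the hyperplane $\{\pi\in V:\pi x=1\}$. Distinct points of $X$ give distinct hyperplanes, because their difference is a nonzero element of $D$. Hence $T$ is full-dimensional in $V$, and each pinned point gives a different facet of $T$. ∎

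## 3 Pinned points of $K(n,r)$ when $r>2n$

In this section $r>2n$, and all implied constants are absolute. Fix an integer $j\in(n/2,3n/4]$ with $\varphi(j)\ge j/2$, where $\varphi$ is Euler's function. Consider a reduced point

$$x^*=e_{u_1}+\dots+e_{u_k}+te_j,\qquad k\ge1,\quad t\ge0.$$

Give each $u_l$ a weight $\alpha_l>0$. If $t>0$, give $j$ a weight $\alpha_0>0$. Write $u=(u_1,\dots,u_k)$ and $\alpha=(\alpha_1,\dots,\alpha_k)$.

A *combination* is a pair $(z,m)\in\mathbb Z_+^k\times\mathbb Z_+$, where we require $m=0$ if $t=0$. Its *value* is $uz+mj$ and its *weight* is $\alpha z+m\alpha_0$. Thus $x^*$ is the combination $(\mathbf1,t)$. Let

$$\mathcal Z=\{z\in\mathbb Z_+^k:\alpha z\le1\},\qquad L=|\mathcal Z|.$$

**Proposition 3.1** *There is an absolute constant $\delta>0$ such that $x^*$ is pinned whenever the following conditions hold.*

- (C1) *The combination $(\mathbf1,t)$ has weight 1.*
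- (C2) *Each part $p$ of $x^*$ has weight greater than $p/(2(r-n))$.*
- (C3) *$\operatorname{dist}(uz-r,\,j\mathbb Z)>100\tau$ for all $z\in\mathcal Z\setminus\{\mathbf1\}$.*
- (C4) *$L^2\tau\le\delta n$.*

We assume these conditions for the rest of the section, with $\delta$ sufficiently small. In particular, $n$ is large and $\tau/n$ is small.

The numbers $u_1,\dots,u_k,j$ are distinct. Indeed, if $u_l=u_{l'}$ with $l\ne l'$ and $\alpha_l\le\alpha_{l'}$, then $z=\mathbf1+e_l-e_{l'}$ violates (C3). If $u_l=j$, then $z=\mathbf1-e_l$ does.

Let $S$ be the set of values of combinations of weight at most $1/2$, and let $S^*=S\cup(r-S)$. By (C2), $S\subseteq[0,r-n)$. Hence

$$S^*\subseteq[0,r],\qquad S^*\cap[0,n]=S\cap[0,n].\tag{3}$$

The set $S$ meets at most $L$ residue classes modulo $j$. So $S^*$ meets at most $2L$ classes, and $|S\cap[0,n]|\le2L$. By (C2) again, combinations of weight at most 1 have values in $[0,2r)$.

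Call a modulus $q\in N$ *admissible* if $(\mathbf1,t)$ is the only combination of weight at most 1 whose value is congruent to $r$ modulo $q$.

Fix $d\in D$ orthogonal to all nontrivial facets that are tight at $x^*$. We must show that $d=0$.

### 3.1 Periodic inequalities

Symmetrizing a subadditive function, and perturbing it where it has slack, are standard devices for group problems; see, for example, [2]. We need the following version.

**Lemma 3.2** *Let $q\in N$, and let $w$ assign positive weights to a nonempty set $U\subseteq N$. For $y\in\mathbb Z/q\mathbb Z$, let $H(y)$ be the least weight of a multiset from $U$ with sum congruent to $y$, or $\infty$ if there is none. Suppose $H(r)\ge1$, and define*

$$G(y)=\begin{cases}H(y)&\text{if }H(y)<1/2,\\ \max\{1/2,\ 1-H(r-y)\}&\text{otherwise.}\end{cases}$$

*Then $G\le H$, with equality wherever $H\le1/2$, and $\sum_iG(i)x_i\ge1$ is a minimal valid inequality. If $H(v)>1/2$ and $H(r-v)>1/2$, then both functions $G\pm\epsilon(\mathbf1_{\{v\}}-\mathbf1_{\{r-v\}})$ also give minimal valid inequalities for small $\epsilon>0$.*

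**Proof.** The function $H$ is subadditive, so $H(y)+H(r-y)\ge1$. This gives the comparisons between $G$ and $H$, as well as $G(0)=0$ and $G(y)+G(r-y)=1$. Let $\tilde G$ be $G$ or one of its two perturbations. The last two identities also hold for $\tilde G$.

Call a residue $y$ *heavy* if $H(y)\ge1/2$. Heavy residues have $\tilde G\ge1/2-\epsilon$. All other nonzero residues have $\tilde G=H\ge\min w$. Consider a multiset of nonzero residues with sum $r$, and its total cost under $\tilde G$.

*Case 1: no element is heavy.* The cost is at least $H(r)\ge1$.

*Case 2: exactly one element $y$ is heavy.* The cost is at least $\tilde G(y)+H(r-y)$. If $y$ is not perturbed, this is at least 1 by the definition of $G$. Otherwise $H(r-y)>1/2$, and the bound holds for small $\epsilon$.

*Case 3: at least two elements are heavy.* If the multiset has only two elements, its cost is 1. Otherwise its cost is at least $1-2\epsilon+\min\{\min w,\,1/2-\epsilon\}\ge1$.

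This proves validity. Given $i\in I$, choose $i'\in\{1,\dots,q\}$ with $i+i'\equiv r$. Adding copies of $q$ or $-q$ to the parts $i,i'$ gives a tight point of $X$. This proves minimality. ∎

Suppose also that $U\supseteq\operatorname{supp}x^*$ and that $x^*$ has weight 1 under $w$. Since $G\le w$ on $U$, validity forces $G$ to be tight at $x^*$. By Lemma 2.2,

$$G=w\ \text{ on }\operatorname{supp}x^*,\qquad\sum_iG(i)d_i=0.\tag{4}$$

Extend $d$ by zero to $\mathbb Z$, and define

$$\nu(y)=d_y-d_{r-y},\qquad\nu_q(y)=\sum_{m\in\mathbb Z}\nu(y-mq).$$

The function $\nu$ is supported on $[-n,n]\cup[r-n,r+n]$. As $r>2n$, it agrees with $d$ on $(-\infty,n]$.

**Lemma 3.3** *If $q$ is admissible and $v\notin S^*+q\mathbb Z$, then $\nu_q(v)=0$.*

**Proof.** Apply Lemma 3.2 to $\operatorname{supp}x^*$ with the given weights. Admissibility gives $H(r)=1$, and the choice of $v$ gives $H(v),H(r-v)>1/2$. The two perturbations are valid and their average is tight at $x^*$, so both are tight. By Lemma 2.2, both are orthogonal to $d$. Subtracting the two equations gives $\nu_q(v)=0$. ∎

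### 3.2 Comparing consecutive moduli

A single modulus constrains only sums of entries of $\nu$. We now combine 35 consecutive moduli to obtain a local relation. Let $B$ be the shift operator, $(Bf)(y)=f(y-1)$.

**Lemma 3.4** *There is a polynomial $A=A(B)$ with constant term 1, degree at most $170\tau$ and $O(1)$ monomials, such that the support of $A\nu$ is covered by $O(L)$ intervals of length $O(\tau)$ in $[-n,r+2n]$.*

**Proof.** We first show that $q=j+a$ is admissible for $1\le a\le35$. Suppose a combination $(z,m)$ of weight at most 1 has value $r+hq$. Then $|h|<2\tau$ and $uz-r\equiv ha\pmod j$. As $|ha|\le70\tau$, (C3) gives $z=\mathbf1$. Now $j$ divides $ha$ and $|ha|<j$, so $h=0$ and $m=t$.

Let

$$M=\{m\in\mathbb Z_{>0}:\ mj\le3n\ \text{ or }\ |mj-r|\le3n\}.$$

This set has at most 17 elements, each less than $5\tau$. Define

$$P(B,\xi)=\prod_{m\in M}(\xi-B^m)(1-B^m\xi)=\sum_{a=0}^{34}P_a(B)\xi^a,\qquad A=P(B,1)=\prod_{m\in M}(1-B^m)^2.$$

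The polynomials $P_a$ and $A$ have degree at most $170\tau$, and $A$ has at most $3^{17}$ monomials. Since $\nu_q=\sum_mB^{mq}\nu$, we have

$$\sum_{a=0}^{34}P_a(B)\,\nu_{j+1+a}=\sum_{m\in\mathbb Z}B^{m(j+1)}P(B,B^m)\,\nu.\tag{5}$$

On the right, the term $m=0$ is $A\nu$, and the terms with $|m|\in M$ vanish identically.

The support of $A\nu$ lies in

$$W=[-n,\,n+170\tau]\cup[r-n,\,r+n+170\tau].$$

Fix $y\in W$. The term with index $m$, evaluated at $y$, is a linear combination of values $\nu(y-h-mq)$ with $0\le h\le170\tau$ and $j<q\le j+35$. If one of these is nonzero, then $mq$ is within $2n+170\tau$ of $0$, $r$ or $-r$. In that case $|m|<5\tau$, and $|m|j$ is within $2n+345\tau\le3n$ of $0$ or $r$. So $m=0$ or $|m|\in M$. It follows that the right side of (5) equals $A\nu$ on $W$.

Now let $A\nu(y)\ne0$. By (5) and Lemma 3.3, $y-h=s+mq$ for some $s\in S^*$, some integer $m$, and some $h,q$ as above. Again $|m|<5\tau$, so $y$ is within $345\tau$ of $S^*+j\mathbb Z$. This set consists of at most $2L$ residue classes, and $W$ consists of two intervals of length $O(j)$. ∎

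### 3.3 Choosing a generic modulus

Let $Q$ be the set of integers in $(j/2,j)$ that are coprime to $j$. Then $|Q|=\varphi(j)/2\ge n/8$. We say that $q$ *hits* a set of integers if it divides a nonzero member of that set.

**Lemma 3.5** *(a) The intersection of $[-4r,4r]$ with a residue class modulo $j$ is hit by $O(\tau)$ members of $Q$.*

*(b) An interval of length $\ell\le n$ in $[-4r,4r]$ is hit by $O(\ell+\tau)$ integers $q\in(n/4,n]$.*

**Proof.** (a) Let the class be that of $v$, and put $g=\gcd(v,j)$. If $q\in Q$ hits the set, then $hq\equiv v\pmod j$ for some $0<|h|\le16\tau$. As $q$ is coprime to $j$, we have $\gcd(h,j)=g$. There are at most $32\tau/g$ such $h$, and each allows at most $g$ values of $q$ modulo $j$.

(b) Treating the two signs separately, we may assume that the interval is $[v,v+\ell]$ with $n/4\le v\le4r$. If it contains $hq$, then $v/n\le h\le20v/n$. Each such $h$ allows at most $\ell n/v+1$ values of $q$. The total is at most $20\ell+80\tau$. ∎

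**Lemma 3.6** *The support of $d$ is contained in $S$.*

**Proof.** Suppose not, and let $b$ be the smallest element of $\operatorname{supp}d\setminus S$. Put $Y=\{b\}\cup\{s\in S:s<b\}$, so that $|Y|\le2L+1$. We choose $q\in Q$ with three properties.

1. The modulus $q$ is admissible.
2. For each $y\in Y$ and each exponent $h$ occurring in $A$, no element of $S^*$ other than $y-h$ is congruent to $y-h$ modulo $q$.
3. For each $y\in Y$, no element of $\operatorname{supp}A\nu$ other than $y$ is congruent to $y$ modulo $q$.

For the first property, consider the combinations of weight at most 1 other than $(\mathbf1,t)$. Their values differ from $r$ by (C3), and they lie in at most $L$ classes modulo $j$. By Lemma 3.5(a), this property excludes $O(L\tau)$ moduli. The second excludes $O(L^2\tau)$ moduli by the same lemma. The third excludes $O(L^2\tau)$ moduli by Lemmas 3.4 and 3.5(b). All differences involved lie in $[-4r,4r]$. By (C4), a suitable $q$ exists.

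Put $\omega=\nu-\nu_q$. Property 3 gives

$$A\nu_q(y)=\sum_mA\nu(y-mq)=A\nu(y)\qquad\forall y\in Y,$$

so $A\omega$ vanishes on $Y$.

We show that $\omega$ vanishes on $Y$, taking its elements in increasing order. Let $y\in Y$, and let $h>0$ be an exponent of $A$. If $y-h\in Y$, then $\omega(y-h)=0$ by induction. Otherwise $y-h$ is smaller than $b$ and lies outside $S$, and so outside $S^*$ by (3). Then $\nu(y-h)=0$ by the choice of $b$, and $\nu_q(y-h)=0$ by property 2 and Lemma 3.3. As $A$ has constant term 1, we get $\omega(y)=A\omega(y)=0$.

Thus $d_b=\nu(b)=\nu_q(b)$. But $b\notin S^*$, so property 2 with $h=0$ and Lemma 3.3 give $\nu_q(b)=0$. This contradicts the choice of $b$. ∎

**Proof of Proposition 3.1.** The weights of combinations form a discrete set. Hence there is $\eta>0$ such that every weight greater than 1 is at least $1+\eta$.

We first show that $\operatorname{supp}d\subseteq\operatorname{supp}x^*$. By Lemma 3.6, each element of $\operatorname{supp}d\setminus\operatorname{supp}x^*$ is a sum of two or more parts of $x^*$, with repetition allowed, and is at most $n$. As $x^*$ is reduced, such a sum consists of copies of a single part $p\le n/2$. There is at most one such part, and it occurs once in $x^*$. Let $a$ be its weight.

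Suppose $b=mp$ is the largest element of $\operatorname{supp}d\setminus\operatorname{supp}x^*$. Then $m\ge2$ and $ma\le1/2$. By Lemma 3.5(a), there is an admissible $q\in Q$ for which no other element of $S$ is congruent to $b$. The functions of Lemma 3.2 for the given weights then satisfy $G(b)=H(b)=ma$.

Add $b$ to $U$ with weight $(1-\epsilon)ma$, for small $\epsilon>0$, and let $H'$ be the new function. Consider a multiset that contains $b$ and has sum congruent to $r$. Replacing each $b$ by $m$ copies of $p$ turns it into a combination other than $(\mathbf1,t)$. So the multiset has weight at least $(1-\epsilon)(1+\eta)\ge1$. Thus $H'(r)\ge1$, and Lemma 3.2 gives a function $G'$ that satisfies (4).

The functions $G$ and $G'$ agree on $\operatorname{supp}x^*$. They also agree at $m'p$ for $1\le m'<m$, because $H(m'p)\le m'a<(1-\epsilon)ma$. On the other hand, $G'(b)<G(b)$. Subtracting the two instances of (4) gives $d_b=0$, a contradiction.

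Finally, fix an admissible $q$. Let $w$ be a weight vector on $\operatorname{supp}x^*$ that is close to the given one and has $wx^*=1$. The gap $\eta$ ensures that $H(r)\ge1$ still holds, so (4) gives $wd=0$. These vectors $w$ form an open subset of a hyperplane that misses the origin. They therefore span $\mathbb R^{\operatorname{supp}x^*}$, and $d=0$. ∎

## 4 Counting pinned points

We first choose $j$.

**Lemma 4.1** *If $\tau>2$ and $\tau/n$ is below a suitable absolute constant, there is an integer $j\in(n/2,3n/4]$ with $\varphi(j)\ge j/2$ and $\operatorname{dist}(ar,j\mathbb Z)>100\tau$ for $a=1,2,3$.*

**Proof.** We use the classical estimate $\sum_{j\le y}\varphi(j)/j=6y/\pi^2+O(\log y)$. It shows that the mean of $\varphi(j)/j$ over the interval exceeds $0.6$ for large $n$. So at least one fifth of these $j$ satisfy $\varphi(j)\ge j/2$. By Lemma 3.5(b), which does not involve the choice of $j$, the distance conditions exclude only $O(\tau)$ values. ∎

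With this $j$, condition (C3) holds for $z=a\mathbf1$ with $a\in\{0,2,3,4\}$, since then $uz-r\equiv(a-1)r\pmod j$. If $z$ is not a multiple of $\mathbf1$, we eliminate $u_k$ using $\sum_lu_l=r-tj$ and obtain

$$uz-r=\text{constant}+\sum_{l<k}(z_l-z_k)u_l,\tag{6}$$

where at least one coefficient is nonzero.

**Proof of Theorem 2.4(ii).** Let $k=\lceil2c\rceil-1\ge4$. Reduced points have at most $k$ parts, and $O(n^{k-2})$ of them have fewer. Since $1/2<c/k<1$, there are $\Theta(n^{k-1})$ reduced points with exactly $k$ parts.

Let $p$ be the smallest part of such a point. Then

$$p+(k-1)(n-p)<r\le(k+1)n/2,$$

so $p>(k-3)n/(2(k-2))\ge n/4$. Take $t=0$ and $\alpha_l=u_l/r$. Conditions (C1) and (C2) hold, as $r>2n$. Every $z\in\mathcal Z$ has $\|z\|_1\le4c$, so (C4) holds for large $n$.

The only multiples of $\mathbf1$ in $\mathcal Z$ are $0$ and $\mathbf1$. For each of the boundedly many other possible $z$, choose a variable with nonzero coefficient in (6) and fix the others. Only $O(1)$ values of this variable violate (C3), where the constant depends on $c$. Hence all but $O(n^{k-2})$ reduced points are pinned. Lemma 2.7 and (2) complete the proof. ∎

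**Lemma 4.2** *There is an absolute constant $\delta'>0$ with the following property. Let $k\ge5$ and $2^{10k}\tau\le\delta'n$. Suppose that either (a) $k=\lceil2\tau\rceil-2$, or (b) $2k+1<\tau$. Then the number of pinned points is at least*

$$\frac1{2\,k!}\Big(\frac n{2k^2}\Big)^{k-1}.\tag{7}$$

**Proof.** Take $j$ from Lemma 4.1. We choose $t$ so that $\mu=(r-tj)/k$ lies in $[n/2+n/(2k),\,3n/4]$.

In case (a), $t=0$ works, because $k+1<2\tau\le k+2$. We set $\alpha_l=1/k$.

In case (b), we have $r/k>2n$ and $j/k\le0.15n$, so some $t\ge1$ gives $\mu\in[0.6n,0.75n]$. We set $\alpha_l=1/(4k)$ and $\alpha_0=3/(4t)$.

Choose integers $u_1,\dots,u_{k-1}$ independently and uniformly within distance $n/(2k^2)$ of $\mu$, and let $u_k=k\mu-\sum_{l<k}u_l$. Each free variable has at least $n/(2k^2)$ possible values. Every $u_l$ is at distance less than $n/(2k)$ from $\mu$. Hence all parts lie in $(n/2,n]$, and $x^*$ is reduced.

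Condition (C1) is immediate. In case (a), (C2) follows from $ku_l<r+n/2<2(r-n)$. In case (b), it follows from $4ku_l\le4kn<2(r-n)$ and $4tj/3<4r/3<2(r-n)$. The set $\mathcal Z$ does not depend on $u$, and its elements satisfy $\|z\|_1\le4k$. So $L\le\binom{5k}k\le2^{5k}$, which gives (C4).

Fix $z\in\mathcal Z$ that is not a multiple of $\mathbf1$, and vary one $u_l$ with nonzero coefficient in (6). The resulting values are distinct and lie in an interval of length at most $4k\cdot n/k^2\le n$. Only $O(\tau)$ of them are within $100\tau$ of $j\mathbb Z$. Thus (C3) fails with probability $O(Lk^2\tau/n)$, which is at most $1/2$ for small $\delta'$. Each point $x^*$ arises from at most $k!$ choices, and (7) follows. ∎

The hypothesis implies $k\le\log n$, so (7) is $n^{(1-o(1))(k-1)}$ as $n\to\infty$, uniformly in $k$.

**Proof of Theorem 2.4(iii) and (iv).** For (iii), take $k=\lceil2\tau\rceil-2$. Then $2^{10k}\le n^{2/3}$, and Lemma 4.2(a) applies for large $n$. Lemma 2.7 gives the lower bound, and (2) gives the upper bound.

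For (iv), take $k=\lfloor\kappa/20\rfloor$. Since $2^\kappa\le n/\tau$, we have $2^{10k}\tau\le2^{-\kappa/2}n$. When $\kappa$ exceeds an absolute constant, Lemma 4.2(b) applies and $n$ is large. Lemma 2.7 then gives $\sigma(n,r)\ge n^{k/2}\ge n^{\kappa/80}$. ∎

## 5 Separating from $K(n,r)$ when $r>n^2$

For $r>n^2$, the argument behind Gomory's asymptotic theorem [7] shows that every nontrivial facet is periodic up to a linear term. The period varies from facet to facet, so this alone does not give a small polaroid. Indeed, the proof of Proposition 3.1 uses only periodic inequalities. We now show that a single system can accommodate all periods when $r>n^2$.

For $j\in N$, let $s_j$ be the integer in $(n-j,n]$ congruent to $r$ modulo $j$, and let $t_j=(r-s_j)/j$. As $r>n^2$, we have $t_j\ge n$. For $u,j\in N$, let $m_{uj}$ be the least $m\ge0$ with $mu\equiv r\pmod j$, if there is one. Note that $m_{uj}u<r$.

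**Theorem 5.1** *Let $r>n^2$. The vectors $\pi\in V$ that satisfy* (SA) *and the following inequalities form a polaroid:*

$$m_{uj}\pi_u+\frac{r-m_{uj}u}{j}\,\pi_j\ge1\qquad\forall u,j\in N\text{ for which }m_{uj}\text{ exists},\tag{E}$$

$$t_j\pi_j+\pi_{s_j}-\frac12\sum_{i\in N}(\pi_{i-j}+\pi_j-\pi_i)\ge1\qquad\forall j\in N.\tag{P}$$

**Proof.** Given $\pi$, choose $q\in N$ minimizing $\pi_q/q$, and put

$$g(i)=\pi_i-i\pi_q/q,\qquad\beta=1-r\pi_q/q.$$

Then $g\ge0$ on $N$ and $g(q)=0$. Validity, (SA), (E) and (P) are all unchanged if we replace $\pi$ by $g$ and the right-hand side 1 by $\beta$. Write $\Delta_j(i)=g(i-j)+g(j)-g(i)$.

*Nontrivial facets satisfy the system.* Let $\pi$ be a nontrivial facet. Lemma 2.1 gives (SA), and each inequality (E) expresses validity at a point of $X$. For $i\in N$, the vector $qe_{-i}+ie_q$ is a recession direction. Hence $g\ge0$ on all of $I$. Define

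$$G(y)=\min\Big\{gz:\ z\in\mathbb Z_+^I,\ \sum_iiz_i\equiv y\pmod q\Big\}.$$

This function is subadditive and has period $q$, and $G\le g$ on $I$.

Any $q$ integers contain a nonempty subcollection with sum divisible by $q$. So $G(r)$ is attained with at most $q-1$ parts. Their sum is less than $r$, and adding copies of $q$ gives a point of $X$. Hence $G(r)\ge\beta$. For every tight $x\in X$ we get

$$\beta=gx\ge\sum_iG(i)x_i\ge G(r)\ge\beta.$$

By minimality, $g=G$ on $I$.

The expression $G(i-j)+G(j)-G(i)$ is nonnegative and has period $q$ in $i$. Its sum over one period is $qG(j)$. Put $a=q\lfloor n/q\rfloor$, so that $a\le n\le t_j$. Then

$$\sum_{i\in N}\Delta_j(i)\le\lceil n/q\rceil\,qG(j)\le2aG(j).$$

Moreover $r\equiv s_j+(t_j-a)j\pmod q$, so $\beta\le G(s_j)+(t_j-a)G(j)$. These two inequalities give (P).

*Solutions of the system are valid.* Let $\pi$ satisfy the system. By the merging step of Lemma 2.5, it suffices to prove $gz\ge\beta$ for all $z\in\mathbb Z_+^N$ with $\sum_iiz_i\equiv r\pmod q$. As $g\ge0$ on $N$, we may take $z$ to be a vertex of the convex hull of these vectors. By the irreducibility argument, distinct submultisets of $z$ then have distinct sums modulo $q$.

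If $z=me_u$ for some $m\ge0$, then $m=m_{uq}$, and (E) gives $gz\ge\beta$. So assume that $z$ has at least two distinct parts.

For a residue $c$ modulo $q$, let $c^+$ and $c^-$ be its representatives in $(n-q,n]$ and $(-q,0]$. By (SA), $\Delta_q(i)=g(i-q)-g(i)\ge0$ for $i\in N$. Hence $g(y^+)\le g(y)$ for $-q<y\le n$, and

$$\Lambda(c):=g(c^-)-g(c^+)=\sum_{i\in N,\ i\equiv c}\Delta_q(i)\ge0.$$

For $u\in N$ it follows that

$$g((c+u)^+)\le g(c^-+u)\le g(c^-)+g(u)=g(c^+)+\Lambda(c)+g(u).$$

Order the $p$ parts of $z$, and let $c_1,\dots,c_p$ be the residues of the partial sums. Start from $g(c_1^+)\le g(u)$, where $u$ is the first part, and apply the last inequality $p-1$ times. This gives

$$g(s_q)\le gz+\sum_{l=1}^{p-1}\Lambda(c_l).\tag{8}$$

Apply (8) to the increasing order and to the decreasing order. As the parts are not all equal, the nonempty proper initial segments of these two orders are $2(p-1)$ distinct submultisets. Their residues are therefore distinct. Averaging the two inequalities yields

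$$g(s_q)\le gz+\frac12\sum_{i\in N}\Delta_q(i).$$

Now (P) with $j=q$ gives $gz\ge\beta$. ∎

This system has $O(n^2)$ inequalities, which completes the proof of Theorem 2.4.

## 6 Using auxiliary variables

The lower bounds depend on the restriction to the variables $\pi$. To show this, we write the halving recursion of Jansen and Rohwedder [9] as a linear program.

**Proposition 6.1** *For every $r>0$, some polaroid of $K(n,r)$ is the projection of a polyhedron with $O(n^2\log n)$ inequalities.*

**Proof.** By Theorem 2.4(i), we may assume $2n<r\le n^2$. For $0\le h\le h^*=\lceil\log\tau\rceil$, let $J_h=\{a\in\mathbb Z_+:|a-r/2^h|\le n\}$. Then $J_{h^*}\subseteq[0,2n]$.

Introduce a variable $\pi_a$ for each integer $a>n$ in $[0,2n]\cup\bigcup_hJ_h$. Impose (SA) and $\pi_r\ge1$. Also impose $\pi_a+\pi_b\ge\pi_{a+b}$ whenever $a,b\ge0$ and $a+b\le2n$, and whenever $a,b\in J_{h+1}$ and $a+b\in J_h$.

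Any multiset from $N$ splits into two multisets whose sums differ by at most $n$. If its sum is in $J_h$, then both new sums are in $J_{h+1}$. By downward induction on $h$, a multiset from $N$ with sum $a\in J_h$ costs at least $\pi_a$. Together with the merging step, this proves validity.

Conversely, a nontrivial facet extends to a solution by setting $\pi_a=\min\{\pi z:z\in\mathbb Z_+^I,\ \sum_iiz_i=a\}$. This function is finite because $\pi$ is nonnegative on the recession cone. It is subadditive, equals 1 at $r$, and agrees with $\pi$ on $I$ by minimality. ∎

## 7 Conclusion

For separation by a polynomial-size linear program in the cut coefficients, the assumption $r\le n$ of [4] can be replaced by $r=O(n)$ or by $r>n^2$. Both ranges are best possible up to constant factors. By Theorem 2.4(iv), for every $d$ there is a constant $C$ such that $\sigma(n,r)\ge n^d$ whenever $Cn\le r\le n^2/C$.

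Two questions remain open. First, our bounds on the exponent do not match for $n^{2-o(1)}\le r\le n^2$. In particular, we do not know whether $\sigma(n,\lfloor cn^2\rfloor)$ is polynomial for fixed $0<c<1$. Second, the polaroids we construct may have vertices that are not facets. Our lower bounds also apply to polaroids whose vertices are exactly the nontrivial facets, but we give no matching constructions of that kind.
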